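# Towards Identifiable World Models with Unseen Variables via Non-Conservative Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that enters a new task must decide whether its latent variables still suffice and, if not, what to add. Existing guarantees for such expansions require the new variables to be computable from the observations. We study variables that may never reach the sensor and act only through the dynamics of other variables. For nonlinear controlled diffusions with additive noise and a noisy, non-invertible sensor, we determine which variables occur in *every* model, of any dimension, that reproduces the data. Under a generic non-degeneracy condition, they are exactly those linked to the sensor by a chain of *non-conservative couplings*. The remaining variables act through a potential, and we construct an equivalent model from which they are absent. For generic mechanisms on a causal graph, the criterion becomes a simple rule about colliders. When the rule reaches all variables, the data determine the least number of variables and, at that number, the whole model up to a rigid motion. A single noisy scalar can identify arbitrarily many hidden variables in this way.

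## 1 Introduction

World models summarize observations by latent variables, and transferring a model requires knowing which of its parts remain valid. Yang et al. (2025) distinguish two ways in which a task can change:

1. *Distribution shifts*, which keep the variables and alter their mechanisms.
2. *Space expansions*, which introduce new variables.

Their method, CSR, first tries to explain the target by a shift and adds variables if this fails. Their Theorem 3 identifies an added variable provided it is a function of the observation and the reward. Accordingly, when they add friction to CartPole, they display it as the color of the track.

Many changes are not displayed. Traction or load may be noticed only through their effect on other variables, and then the distinction between shifts and expansions can disappear. Section 4 gives a system in which a hidden variable drives the observed one, although the observations have exactly the law of a system with no hidden variable. We therefore ask: **when do the data force an agent to add an unseen variable, and when do they determine that variable?**

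We answer this question for continuous-time models with additive noise. The drift of the known variables is not determined by their law, because it depends on which hidden variables are conditioned on. We show that two parts of it are determined in law: its dependence on the action, and its curl. Hidden variables that enter these parts can be added to the known ones, and the argument can be repeated. Our contributions are as follows.

- We prove that every variable reached in this way is identifiable. We assume no invertible sensor, parametric form, or bound on the dimension of the competing model.
- We prove that no other variable is identifiable in this sense.
- We derive an exact graphical criterion for generic mechanisms. It gives conditions under which expansions can be told from shifts and the added variables are identified component-wise.

## 2 World Models with Unseen Variables

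### 2.1 Latent Dynamics and Observations

Fix a finite set of actions. A world model $M=(d,b,g,\mu)$ is given by

$$
ds_t=b_{a_t}(s_t)\,dt+dW_t,\qquad s_0\sim\mu,\qquad o_t=g(s_t)+\epsilon_t. \tag{1}
$$

Here $s_t\in\mathbb R^d$ and $W$ is a standard Brownian motion. Any constant non-degenerate noise covariance reduces to this case by a linear change of variables. The reward may be a coordinate of $o_t$. The errors $\epsilon_t$ at distinct sampling times are i.i.d., have mean zero, and are independent of the state. Their law is unknown.

Let $\mathcal C$ be the class of smooth functions whose derivatives of each positive order are bounded. Let $\mathcal P$ be the class of smooth functions whose derivatives of each order, including zero, grow at most polynomially.

- A model is **regular** if the coordinates of $b_a$ and $g$ lie in $\mathcal C$, and $\int e^{c|s|}d\mu<\infty$ for some $c>0$.
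- A model is **tame** if these coordinates lie in $\mathcal P$, $\mu$ has all moments, and (1) does not explode. We also require that, for every constant action and all $q,T$, the quantity $\sup_{t\le T}\mathbb E[|s_t|^q\mid s_0=s]$ grows at most polynomially in $s$.

Regular models are tame. The true model will be regular, and competing models $\hat M$ need only be tame.

A *schedule* is a deterministic, piecewise constant choice of actions. Two models are **equivalent** if, under every schedule, their observations at any finite set of times have the same law.

### 2.2 Characterization of the Revealed Variables

For directions $u,v\in\mathbb R^d$ and actions $a,a'$, define

$$
\underbrace{u\cdot(b_a-b_{a'})}_{\text{action contrast}},\qquad\qquad
\underbrace{\partial_u(v\cdot b_a)-\partial_v(u\cdot b_a)}_{\text{curl}}. \tag{2}
$$

For a family $\mathcal G$ of functions, let $V(\mathcal G)$ be the span of all their gradients at all points. It is the smallest subspace $V$ such that the functions depend only on the orthogonal projection $\Pi_Vs$.

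Let $\mathcal G_0$ consist of the coordinates of $g$, and put $V_n=V(\mathcal G_n)$. Let $\mathcal G_{n+1}$ consist of the linear forms $u\cdot s$ and the functions (2), with $u,v$ ranging over a basis of $V_n$. The spaces $V_n$ increase and stabilize within $d$ steps. We call their limit $V_*$ the **revealed subspace**.

At the limit, write $s=(x,z)\in V_*\times V_*^\perp$. The action contrasts and curls of the drift of $x$ do not depend on $z$. That drift therefore has the form

$$
f_a(x)+\nabla_x\Phi(x,z). \tag{3}
$$

Thus the unrevealed variables act on the revealed ones through a conservative force that does not depend on the action.

Write $\Gamma(\varphi,\psi)=\nabla\varphi\cdot\nabla\psi$, and let $\langle\mathcal G\rangle$ be the closure of $\mathcal G$ under $\Gamma$.

**Assumption 1** (Separation). For every $n$, the functions in $\langle\mathcal G_n\rangle$ separate the points of $V_n$, and their gradients span $V_n$ at every point.

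This excludes symmetries such as that of $g(s)=|s|^2$. It concerns only the true model, and Theorem 3 shows that it is generic.

### 2.3 Identifiability of the Underlying Variables

The path of an unseen variable generally cannot be recovered from the observations. We therefore ask whether every explanation of the data contains a variable with the same dynamics and the same relation to the sensor. Proofs are in Appendix A.

**Definition 1** (Identifiability). A subspace $U\subseteq\mathbb R^d$ *appears* in $\hat M$ if there is a smooth map $h:\mathbb R^{\hat d}\to U$ such that the processes $(g(s_t),\Pi_Us_t)$ and $(\hat g(\hat s_t),h(\hat s_t))$ have the same law under every schedule. It is *identifiable* if it appears in every tame model equivalent to $M$. A variable $s_j$ is identifiable if its coordinate axis is.

**Theorem 1** (Identifiability of the revealed variables). *Let $M$ be regular and satisfy Assumption 1. For every equivalent tame model $\hat M$, there is an affine map $h(\hat s)=Q\hat s+c$ onto $V_*$, with $QQ^\top=I$, such that $\hat g=g\circ h$ and the process $h(\hat s_t)$ has the law of $\Pi_{V_*}s_t$ under every schedule. In particular, $\hat d\ge\dim V_*$.*

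*If $V_*=\mathbb R^d$ and $\hat d=d$, then $h$ is a rigid motion, it maps $\hat\mu$ to $\mu$, and $Q\hat b_a=b_a\circ h$ for every action $a$.*

**Theorem 2** (Non-identifiability of the remaining variables). *Every regular model has an equivalent tame model in which no subspace of dimension greater than $\dim V_*$ appears. Under Assumption 1,*

$$
U\text{ is identifiable}\quad\Longleftrightarrow\quad U\subseteq V_*.
$$

Now fix a causal graph. The drift coordinate $b_{a,i}$ depends only on a parent set $\mathrm{Pa}(i)$, which contains $i$. It depends on $a$ only if the graph has an edge $a\to i$, in which case we assume there are at least two actions. The sensor depends only on a nonempty set $R_0$ of variables. Let $R_*$ be the smallest set $R\supseteq R_0$ closed under the following rule.

> **Collider rule.** If $i\in R$, and the graph contains $j\to i\leftarrow a$ or $j\to i\leftarrow l$ with $l\in R\setminus\{i\}$, then $j\in R$.

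To define genericity, start with any regular model on the graph. Add to each drift coordinate a function $e^{-|y|^2}q(y)$ of its parents $y$, where $q$ is a polynomial of degree at most $(d+2)^2$. Use a separate polynomial for each action when $a\to i$. If $g$ is an injective immersion of $\mathbb R^{R_0}$, leave it unchanged. Otherwise, assume that $g$ has at least two coordinates and perturb each in the same way, with $y=s_{R_0}$.

**Theorem 3** (Graphical criterion). *For Lebesgue-almost every choice of the polynomials, Assumption 1 holds and $V_*=\mathbb R^{R_*}$. Hence $s_j$ is identifiable if and only if $j\in R_*$.*

**Corollary 1** (Shifts versus expansions). *Suppose the source has $d_0$ variables, and the target is a regular model with $d_0+d'$ variables that satisfies Assumption 1. If $\dim V_*>d_0$, then no tame model with $d_0$ variables reproduces the target, however its mechanisms are changed. If $V_*$ is the whole space, then $d'$ is the least number of variables that must be added, and every successful expansion by $d'$ variables is a rigid copy of the target.*

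Sparsity removes the remaining rotation. Call $(i,j)$ an *edge* of a model if $\partial_jb_{a,i}\not\equiv0$ for some $a$. Call two distinct variables *twins* if they have the same parents and the same children.

**Corollary 2** (Component-wise identifiability). *Suppose $R_*$ contains all variables and the graph has no twins. For almost every model in Theorem 3, the following holds. In every equivalent tame model with $d$ variables and no more edges than $M$, the matrix $Q$ is a signed permutation. The variables, graph and mechanisms are thus identified up to relabeling, signs and translations.*

These results also bear on the change factors $\theta$ of Yang et al., whose identifiability they prove only for linear transitions. Among regular tasks that satisfy Assumption 1 with $V_*=\mathbb R^d$, two values of $\theta$ give the same data only if their models are rigid copies, however nonlinearly $\theta$ enters. A change factor that diffuses over time is itself a coordinate of (1), so the results apply to it directly.

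## 3 A Three-Step Strategy for Revealing Hidden Variables

The proof of Theorem 1 enlarges the set of functions whose joint law over time is determined by the data. Let $L_a=\frac12\Delta+b_a\cdot\nabla$, and regard functions as multiplication operators.

### 3.1 Passing from Observations to Operators

Sensor noise drops out of product moments at distinct times. Differentiating these moments with respect to the time gaps inserts the generators $L_a$. Hence any expression in the generators and the known functions has the same correlations in all equivalent models.

### 3.2 Exposing Non-Conservative Couplings

Most such expressions are differential operators, but some are functions in *every* model. If the linear form $u\cdot s$ is known, put

$$
D^a_u=[L_a,\,u\cdot s]=\partial_u+u\cdot b_a.
$$

Then

$$
\begin{aligned}
[[L_a,\varphi],\psi]&=\Gamma(\varphi,\psi),\\
D_u^a-D_u^{a'}&=u\cdot(b_a-b_{a'}),\\
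[D_u^a,D_v^a]&=\partial_u(v\cdot b_a)-\partial_v(u\cdot b_a).
\end{aligned} \tag{4}
$$

These functions can therefore be treated as additional sensors. Informally, the last one is measured by the signed area spanned by two consecutive increments of the known variables. That statistic is too noisy to track the curl along one path, but its correlations determine the law of the curl.

### 3.3 Promoting Functions to Variables

If the additional sensors separate the points of a subspace, their counterparts in a competing model define a map into that subspace. We show that this map is smooth and has orthonormal gradients, which makes it affine. Its coordinates can then serve as the linear forms of Section 3.2.

## 4 Examples

**Q1: Can a variable be identified without being displayed?** Suppose only the velocity $v$ is measured, and

$$
dv=(a\,\varrho(z)-v)\,dt+dW^1,\qquad dz=k(v,z,a)\,dt+dW^2,\qquad a\in\{-1,1\}.
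$$

Here $z$ is unseen traction, the model is regular, and $\varrho'>0$. The action contrast is $2\varrho(z)$, so Assumption 1 holds and $V_*=\mathbb R^2$. No one-variable model fits the data. Among two-variable models, $\varrho$ and $k$ are determined up to a rigid change of coordinates.

**Q2: Can an expansion be indistinguishable from a shift?** Observe $x$ in the stationary system

$$
dx=\tfrac15(-7x+4z)\,dt+dW^1,\qquad dz=-\tfrac15(x+3z)\,dt+dW^2.
$$

This is the time reversal of the stationary system with drift $(-x,\,x-z)$. So $x$ has exactly the law of a one-variable Ornstein–Uhlenbeck process, although $z$ drives it.

More generally, for a drift $As+Ba$ all the functions (2) are constant, and $V_*=V_0$. Unseen variables are revealed only by nonlinear terms or by interactions with the action.

**Q3: How much can one sensor reveal?** Take a chain $s_1\leftrightarrow s_2\leftrightarrow\dots\leftrightarrow s_d$ with $d\ge3$. Let the action drive $s_1$, and observe only $s_1$ plus noise. The collider rule reaches every variable, and there are no twins. For generic mechanisms, Corollaries 1 and 2 identify the length of the chain and each of its variables. If all arrows instead point toward $s_1$, then exactly $s_1$ and $s_2$ are identifiable.

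## 5 Related Work

Most identifiability results for temporal representations assume an injective observation map (Hälvä et al., 2021; Lachapelle et al., 2022; Yao et al., 2022). The closest in model class is that of Hasan et al. (2022), who identify latent diffusions up to isometry under an injective decoder. Zhang et al. (2026) identify controlled world models up to an orthogonal map, with the state recovered by an encoder. Chen et al. (2024) allow the state to be recovered from a window of observations. In our setting, even the entire noise-free sensor path need not determine the state.

Variables that cannot be recovered have been studied under other restrictions. Geiger et al. (2015) treat linear autoregressions with hidden components. Hu and Shum (2012) treat nonparametric Markov models under injectivity assumptions on conditional-distribution operators. Sussmann (1977) proves uniqueness of minimal realizations for deterministic nonlinear systems. For stochastic systems, uniqueness already fails in the linear Gaussian case, and Q2 uses a standard time-reversal construction from that theory (Lindquist and Picci, 2015). We are not aware of an earlier necessary and sufficient criterion for unseen variables in nonlinear diffusions.

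Several of our tools have precedents. Singer and Coifman (2008) recover latent geometry from local covariances. Commutators of the type (4), including the curl, are classical in the study of finite-dimensional filters for a *known* model (Brockett and Clark, 1980; Wong, 1987). We use them to compare unknown models. The construction for Theorem 2 is a Doob transform in the spirit of Rogers and Pitman (1981). Our genericity argument follows Sauer et al. (1991), and Corollary 2 adapts the sparsity argument of Lachapelle et al. (2022).

## 6 Conclusions and Future Work

Under a generic separation condition, we have characterized the latent variables that every explanation of a controlled diffusion must contain. An unseen variable is identifiable exactly when a chain of action contrasts and curls links it to the sensor.

The results concern population laws and additive non-degenerate noise in continuous time. They give no sample complexity and no exact identification at a prescribed frame rate. Theorem 2 also uses a competing model larger than the true one. Q2 shows that conservative couplings can defeat identification among smaller models too. Whether *generic* conservative couplings are identifiable among models of minimal dimension remains open.

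## A Proofs of the Identifiability Results

**Notation.** Let $P_t^a$ be the semigroup of (1) under action $a$. Hats denote objects of $\hat M$. Put

$$
\|\varphi\|_{r,q}=\max_{|\alpha|\le r}\ \sup_s\frac{|\partial^\alpha\varphi(s)|}{(1+|s|)^q}.
$$

Besides standard stochastic calculus, we use two facts.

- A law on $\mathbb R^m$ with a finite exponential moment is determined by its moments.
- Let $B\subset\mathbb R^m$ be a ball and $p>2m$. If $h\in L^p(B)$ and $\iint_{B\times B}|h(y)-h(y')|^p|y-y'|^{-m-p/2}\,dy\,dy'<\infty$, then $h$ has a continuous version (Di Nezza et al., 2012, Theorem 8.2).

**Lemma 1.** *In a tame model the following hold.*

1. *For all $r,q,T$ there are $C,q'$ such that $\|P^a_t\varphi\|_{r,q'}\le C\|\varphi\|_{r,q}$ for $\varphi\in\mathcal P$ and $t\le T$.*
2. *On each bounded set, the transition density satisfies $p_\delta(y,y')\ge c\,\delta^{-d/2}e^{-|y-y'|^2/(2\delta)}$ for some $c>0$ and all $\delta\le1$. In particular, $s_1$ has a density that is locally bounded below.*

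*Proof.* Write $b=b_a$. There is no explosion, so Girsanov's theorem gives $P_t^a\varphi(s)=\mathbb E[\varphi(s+W_t)Z_t(s)]$, where

$$
\log Z_t(s)=\int_0^tb(s+W_\tau)\cdot dW_\tau-\frac12\int_0^t|b(s+W_\tau)|^2d\tau.
$$

Take a version that is smooth in $s$. For $\alpha\ne0$, the derivative $\partial^\alpha\log Z_t$ equals $\int\partial^\alpha b\cdot(dW-b\,d\tau)$ plus a linear combination of terms $\int\partial^\beta b\cdot\partial^\gamma b\,d\tau$.

Under the measure with density $Z_t(s)$, the process $s+W$ solves (1) and $W-\int b\,d\tau$ is a Brownian motion. Hölder's inequality, the Burkholder–Davis–Gundy inequality and tameness give

$$
\mathbb E\big|\partial^\alpha[\varphi(s+W_t)Z_t(s)]\big|\le C\|\varphi\|_{r,q}(1+|s|)^{q'},\qquad|\alpha|\le r.
$$

Such bounds hold at every order, so Fubini's theorem justifies differentiating under the expectation. This proves the first claim.

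The density $p_\delta(y,y')$ is the Gaussian density times the mean of $Z_\delta$ over the Brownian bridge from $y$ to $y'$. The bridge mean of $\log Z_\delta$ is bounded for bounded endpoints and $\delta\le1$, because $b$ has polynomial growth. Jensen's inequality gives the second claim. ∎

**Lemma 2.** *A smooth function $\ell$ on $\mathbb R^m$ with $|\nabla\ell|\equiv1$ is affine.*

*Proof.* Since $(\nabla^2\ell)\nabla\ell=0$, its gradient curves are straight lines. Thus $\ell(te)=\ell(0)+t$ for some unit vector $e$ and all real $t$. As $\ell$ is 1-Lipschitz,

$$
t-|y-te|\le\ell(y)-\ell(0)\le|y+te|-t.
$$

Both bounds tend to $e\cdot y$ as $t\to\infty$. ∎

### A.1 Proof of Theorem 1

Call a family of pairs $(\varphi,\hat\varphi)\in\mathcal C\times\mathcal P$ **matched** if, under every schedule, the collections $(\varphi(s_t))_{\varphi,t}$ and $(\hat\varphi(\hat s_t))_{\hat\varphi,t}$ have the same finite-dimensional laws. By Grönwall's inequality, each $\varphi(s_t)$ has a finite exponential moment. So a family is matched as soon as all its joint moments agree.

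**Step 1: the sensors are matched.** At distinct times,

$$
\mathbb E\prod_jo_{t_j,i_j}=\mathbb E\prod_jg_{i_j}(s_{t_j}),
$$

and likewise in $\hat M$. Equivalence makes these moments equal in the two models. Path continuity and the moment bounds extend the equality to coinciding times. Hence $\{(g_i,\hat g_i)\}$ is matched.

**Step 2: matched families can be enlarged by operator identities.** Consider a noncommutative polynomial in the generators and the members of a matched family. Suppose it equals multiplication by $\psi\in\mathcal C$ in $M$ and multiplication by $\hat\psi$ in $\hat M$. We claim that adjoining $(\psi,\hat\psi)$ keeps the family matched.

By the Markov property, the joint moments of the family are exactly the numbers

$$
\int (B_1B_2\cdots B_m1)\,d\mu, \tag{5}
$$

where each letter $B_j$ is a member of the family or an operator $P_t^a$. We show that (5) still agrees in the two models when letters $L_a$ are allowed, by induction on their number.

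Choose one letter $B_j=L_a$, and put $f=B_{j+1}\cdots B_m1$. By Lemma 1, $f\in\mathcal P$. Dynkin's formula, applied twice, gives

$$
\frac{P_\delta^af-f}{\delta}-L_af=\frac1\delta\int_0^\delta(\delta-t)\,P_t^aL_a^2f\,dt.
$$

By Lemma 1, for every $r$ the right side is $O(\delta)$ in $\|\cdot\|_{r,q}$ when $q$ is large. The same lemma shows that $f\mapsto\int(B_1\cdots B_{j-1}f)\,d\mu$ is bounded in $\|\cdot\|_{2m,q}$ for every $q$. So in both models, (5) is the limit of the same difference quotients of words with one fewer letter $L_a$. This completes the induction.

Joint moments involving $\psi$ are linear combinations of such words, which proves the claim. In particular, the first identity in (4) shows that closing a matched family under $\Gamma$ keeps it matched.

**Step 3: separating functions yield affine variables.** Let a matched family contain a countable subfamily $\{(\varphi_i,\hat\varphi_i)\}$ that is closed under $\Gamma$. Suppose the $\varphi_i$ depend only on $\Pi_Vs$, separate the points of $V$, and have gradients spanning $V$ everywhere. We claim that there is an affine map $h=Q\hat s+c$ onto $V$, with $QQ^\top=I$, such that adjoining all pairs $(u\cdot s,\,u\cdot h)$, $u\in V$, keeps the whole family matched.

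Put $E=(\varphi_i)_i$ and $\hat E=(\hat\varphi_i)_i$. The map $E$ is continuous and injective on the $\sigma$-compact space $V$, so it has a Borel left inverse $\Theta$. Define $h=\Theta\circ\hat E$. Since $\Pi_V=\Theta\circ E$, adjoining $(\Pi_V,h)$ preserves equality in law.

Fix a constant action. The identity $E=E\circ\Pi_V$ transfers to $\hat M$, so $\hat E=E\circ h$ almost surely at $\hat s_1$. By Lemma 1 it holds almost everywhere.

Next, for $p>2\hat d$ and $\delta\le1$,

$$
\mathbb E|h(\hat s_{1+\delta})-h(\hat s_1)|^p=\mathbb E|\Pi_V(s_{1+\delta}-s_1)|^p\le C\delta^{p/2}.
$$

Let $B$ be a ball of diameter one. Lemma 1 gives $h\in L^p(B)$ and, with $\rho=\sqrt\delta$,

$$
\iint_{y,y'\in B,\ |y-y'|\le\rho}|h(y)-h(y')|^p\,dy\,dy'\le C\rho^{p+\hat d}.
$$

Summing over dyadic values of $\rho$ verifies the fractional Sobolev condition stated above. So $h$ has a continuous version $h_0$. Then $\hat E=E\circ h_0$ everywhere, and applying $\Theta$ shows that $h=h_0$.

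Near each point of $V$, some $\dim V$ of the functions $\varphi_i$ form a smooth chart. Since $h$ is continuous and each $\varphi_i\circ h=\hat\varphi_i$ is smooth, $h$ is smooth. The chain rule and closure under $\Gamma$ give

$$
\nabla\varphi_i(h)^\top\,Dh\,Dh^\top\,\nabla\varphi_j(h)=\Gamma(\hat\varphi_i,\hat\varphi_j)=\Gamma(\varphi_i,\varphi_j)\circ h.
$$

The gradients span $V$, so $Dh\,Dh^\top=I$. Lemma 2 makes $h$ affine, proving the claim.

**Step 4: iteration.** Steps 1–3 and Assumption 1 give the affine map for $V_0$. Suppose we have it for $V_n$. For $u\in V_n$, the counterpart of $D_u^a$ is

$$
[\hat L_a,\,u\cdot h]=\partial_{Q^\top u}+(Q^\top u)\cdot\hat b_a.
$$

Its first-order part has constant coefficients and does not depend on $a$. So the second and third expressions in (4) are multiplication operators in both models. In $M$ they belong to $\mathcal C$.

By Step 2, we may adjoin $\langle\mathcal G_{n+1}\rangle$ together with its counterparts. Step 3 then gives the affine map for $V_{n+1}$. After finitely many rounds we reach $V_*$.

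The identity $g=g\circ\Pi_{V_*}$ transfers to $\hat g=g\circ h$, first almost everywhere and then everywhere by continuity.

Finally, suppose $V_*=\mathbb R^d$ and $\hat d=d$. Then $h(\hat s_t)$ is a diffusion with unit noise and drift $Q\hat b_a\circ h^{-1}$, and it has the law of $s_t$. The initial laws therefore agree. The drifts agree because both equal $\lim_{\delta\downarrow0}\delta^{-1}\mathbb E[s_{1+\delta}-s_1\mid s_1]$ and $s_1$ has a positive density. ∎

Steps 2–4 can start from *any* matched family containing the sensors. We use this below.

### A.2 Proof of Theorem 2

Write $s=(x,z)\in V_*\times V_*^\perp$ and $b_a=(b_a^x,b_a^z)$. Let $k=\dim V_*^\perp$. If $k=0$, take $\hat M=M$. Otherwise we build a model with two copies of $z$, whose state does not determine which copy is the true one.

**Step 1: the potential.** Put $f_a(x)=b_a^x(x,0)$ and $F(x,z)=b_a^x(x,z)-f_a(x)$. For $u,v\in V_*$, the functions (2) do not depend on $z$. Hence $F$ does not depend on $a$ and is curl-free in $x$. For a constant $K>0$ to be chosen, define

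$$
\Phi_0(x,z)=\int_0^1F(\tau x,z)\cdot x\,d\tau,\qquad\Phi=\Phi_0-\frac K2|z|^2,\qquad\beta_a=b_a^z-\nabla_z\Phi.
$$

Then $b_a^x=f_a+\nabla_x\Phi$, which is (3). Also $\Phi\in\mathcal P$, and $|\nabla_z\Phi_0|+|\nabla_z^2\Phi_0|\le C|x|$.

**Step 2: the competing model.** Its state is $\hat s=(x,z_1,z_2,w)$ with $w\in\mathbb R$. Define

$$
\chi_a=e^{-\Phi}\left(\tfrac12\Delta+f_a\cdot\nabla_x+\beta_a\cdot\nabla_z\right)e^\Phi,
$$

$$
B_a=\left(f_a(x),\ \beta_a(x,z_1),\ \beta_a(x,z_2),\ \tfrac12\big[\chi_a(x,z_2)-\chi_a(x,z_1)\big]\right),
$$

$$
\Psi_1=\Phi(x,z_1)+w,\qquad\Psi_2=\Phi(x,z_2)-w,\qquad\Psi=\log(e^{\Psi_1}+e^{\Psi_2}).
$$

Let $\hat M$ have drift $B_a+\nabla\Psi$, sensor $g(x)$, and the same sensor noise as $M$. Start it at $(x,z,z,w_0)$, where $(x,z)\sim\mu$ and $w_0$ is an independent log-normal variable. Thus $w_0$ has all moments but no exponential moment.

**Step 3: equivalence.** Direct computation gives, for both $j=1$ and $j=2$,

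$$
\left(\tfrac12\Delta+B_a\cdot\nabla\right)e^{\Psi_j}=\gamma_ae^{\Psi_j},\qquad\gamma_a=\tfrac12\big[\chi_a(x,z_1)+\chi_a(x,z_2)+1\big]. \tag{6}
$$

Fix a schedule and an initial state. Let $\mathbb P_0$ be the law of the diffusion with drift $B_a$, and $\mathbb P_j$ the law of the one with drift $B_a+\nabla\Psi_j$. In each of these systems, $(x,z_1,z_2)$ is autonomous with a drift of linear growth, and the drift of $w$ is polynomially bounded in $(x,z_1,z_2)$. None of them explodes, and all satisfy the moment bounds in the definition of tameness.

By Girsanov's theorem, Itô's formula and (6), on $[0,t]$ we have

$$
\frac{d\mathbb P_j}{d\mathbb P_0}=\exp\left(\Psi_j(\hat s_t)-\Psi_j(\hat s_0)-\int_0^t\gamma_{a_\tau}(\hat s_\tau)\,d\tau\right).
$$

This uses that $\Psi_j$ does not depend on the action.

Mix $\mathbb P_1$ and $\mathbb P_2$ with weights $e^{\Psi_j(\hat s_0)-\Psi(\hat s_0)}$. The density of the mixture is the same expression with $\Psi$ in place of $\Psi_j$. Since $e^\Psi$ also satisfies (6), this is the Girsanov density for the additional drift $\nabla\Psi$. The mixture is therefore the law of $\hat M$. The drift of $\hat M$ lies in $\mathcal P$, so $\hat M$ is tame.

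Let $J$ be the mixture label. Under $\mathbb P_j$, the pair $(x,z_j)$ solves (1). Both copies start at $z$, so $(x,z_J)$ has the law of $M$. Hence the two models are equivalent. The mixture weights depend only on $w_0$. So the law of $J$ does not depend on $K$, and $J$ is independent of the path of $(x,z_J)$.

**Step 4: the other copy has large variance.** Fix an action, and choose $R$ so that the event $\{\sup_{t\le1}|x_t|\le R\}$ has positive probability. Condition on $\hat s_0$, on $J$, and on a path of $(x,z_J)$ in this event. The other copy solves

$$
d\zeta_t=\big(K\zeta_t+\eta(t,\zeta_t)\big)\,dt+dW_t',
$$

where $W'$ is independent of the conditioning. The function $\eta$ is $\Lambda$-Lipschitz in $\zeta$, with $\Lambda$ independent of $K$.

Take two conditionally independent solutions, and let $y_t$ be their difference multiplied by $e^{-Kt}$. Then

$$
y_t=\sqrt2\,N_t+\int_0^tA_ry_r\,dr,\qquad\|A_r\|\le\Lambda,
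$$

where $N_t$ is a centered Gaussian with covariance $v_tI$ and $v_t=(1-e^{-2Kt})/(2K)$. Grönwall's inequality gives $\|y_t\|_{L^2}\le\sqrt{2kv_\tau}\,e^{\Lambda\tau}$ for $t\le\tau$.

Fix $\tau\in(0,1]$ with $\sqrt k\,\Lambda\tau e^{\Lambda\tau}\le1/2$. For every unit vector $e$ we get $\|e\cdot y_\tau\|_{L^2}\ge\sqrt{v_\tau/2}$. Hence the conditional variance satisfies

$$
\operatorname{Var}(e\cdot\zeta_\tau)\ge\frac{e^{2K\tau}-1}{8K}.
$$

If $|u_1|^2+|u_2|^2=1$, then for at least one value of $J$ the other copy has a coefficient of squared length at least $1/2$. So there is $c_0>0$, independent of $K$, $u_1$ and $u_2$, such that

$$
\operatorname{Var}(u_1\cdot z_{1,\tau}+u_2\cdot z_{2,\tau})\ge c_0\,\frac{e^{2K\tau}-1}{K}. \tag{7}
$$

Choose $K$ so that the right side exceeds $\mathbb E|s_\tau|^2$.

**Step 5: conclusion.** Suppose $U$ appears in $\hat M$ through $h$. Comparing quadratic covariations and using full support gives $Dh\,Dh^\top=I$. By Lemma 2, $h$ is affine.

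If $\dim U>\dim V_*$, then some unit vector $u\in U$ makes $u\cdot h$ free of $x$:

$$
u\cdot h=u_1\cdot z_1+u_2\cdot z_2+\lambda w+c,\qquad|u_1|^2+|u_2|^2+\lambda^2=1.
$$

At time zero, $u\cdot s_0$ and $z$ have exponential moments and $w_0$ does not. This forces $\lambda=0$. Then (7) contradicts $\operatorname{Var}(u\cdot s_\tau)\le\mathbb E|s_\tau|^2$, which proves the first assertion.

Now impose Assumption 1. Subspaces of $V_*$ are identifiable by Theorem 1. Conversely, let $U$ be identifiable. It appears in $\hat M$ through an affine map, so its linear forms and the sensors form a matched family. Running the proof of Theorem 1 from this family shows that $U+V_*$ appears in $\hat M$. The first assertion gives $U\subseteq V_*$. ∎

### A.3 Proof of Theorem 3

For a nonempty set $S$ of variables, let $\mathcal Q_S$ be the space of perturbations in the variables $s_S$. Its members can take any prescribed jet of order $2d+2$ at one point. They can also take any prescribed jets of order $2d+1$ at two distinct points, since polynomials of degree $4d+3$ suffice for this.

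**Step 1: a general position statement.** Let $T_0,\dots,T_{2d}$ be linear differential operators on $\mathbb R^S$ with smooth coefficients and distinct orders at most $2d+1$. Suppose each principal symbol is a nonzero polynomial at every point of an open set $\Omega$. Let $\psi_0,\dots,\psi_{2d}$ be smooth functions on $\mathbb R^d$. We claim that, for almost every $q\in\mathcal Q_S$, the map $E_q=(T_mq+\psi_m)_m$ satisfies

$$
E_q(s)\ne E_q(s')\ \text{ if }s_S'\ne s_S,\qquad DE_q(s)v\ne0\ \text{ if }v_S\ne0,
$$

whenever $s_S\in\Omega$.

The admissible pairs $(s,s')$ form an open subset of $\mathbb R^{2d}$, as do the pairs $(s,v)$. For each pair, failure means $2d+1$ affine equations in $q$. Their linear parts are independent, because they have distinct exact orders at $s_S$ and the relevant jets can be prescribed freely. The triples at which failure occurs therefore form a manifold of dimension $\dim\mathcal Q_S-1$. Its projection to $\mathcal Q_S$ is a null set, proving the claim.

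We apply the claim finitely many times, each time holding the other perturbations fixed and using Fubini's theorem.

**Step 2: the sensor.** If $g$ is an injective immersion of $\mathbb R^{R_0}$, separation at stage zero is immediate. Otherwise take $S=R_0$, $T_m=(\nabla g_1\cdot\nabla)^m$ and $\Omega=\{\nabla g_1\ne0\}$, and perturb $g_2$. The functions $T_mg_2$ lie in $\langle\mathcal G_0\rangle$. Repeat with $g_1$ and $g_2$ exchanged.

A common critical point of $g_1$ and $g_2$ imposes $2|R_0|$ independent equations with only $|R_0|$ free coordinates. By the same dimension count, there is none for almost every perturbation. So $V_0=\mathbb R^{R_0}$, and separation holds at stage zero.

**Step 3: the later stages.** Suppose $V_n=\mathbb R^{R_n}$. Call $i\in R_n$ *active* if $a\to i$ or $i$ has a parent in $R_n\setminus\{i\}$. Let $R_{n+1}$ be $R_n$ together with the parents of all active variables. Only active drift coordinates contribute to (2), so $V_{n+1}\subseteq\mathbb R^{R_{n+1}}$.

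For $l\in R_n$ we have $\partial_l\varphi=\Gamma(s_l,\varphi)$. Hence, for each active $i$, the family $\langle\mathcal G_{n+1}\rangle$ contains one of the sequences

$$
\partial_i^m(b_{a,i}-b_{a',i})\quad\text{or}\quad\partial_l^m(\partial_lb_{a,i}-\partial_ib_{a,l}),\qquad m=0,\dots,2d,
$$

where $a\to i$ and $a'\ne a$ in the first case, and $l\in R_n\setminus\{i\}$ is a parent of $i$ in the second.

Apply Step 1 to the perturbation of $b_{a,i}$, with $S=\mathrm{Pa}(i)$ and $T_m=\partial_i^m$ or $T_m=\partial_l^{m+1}$. The sequence then distinguishes any two points that differ on $\mathrm{Pa}(i)$, and detects any tangent vector that is nonzero there.

Together with the coordinates in $R_n$, these functions separate the points and tangent vectors of $\mathbb R^{R_{n+1}}$. So $V_{n+1}=\mathbb R^{R_{n+1}}$, and separation holds at stage $n+1$. The sets $R_n$ increase to $R_*$. Theorem 2 gives the last assertion. ∎

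### A.4 Proofs of the Corollaries

Corollary 1 follows directly from Theorem 1. We prove Corollary 2. Let $G=\{(i,j):j\in\mathrm{Pa}(i)\}$, and let $\mathbb R^G$ be the space of matrices supported on $G$.

**Step 1: the Jacobians generically span $\mathbb R^G$.** Fix an action $a$. If they do not span, then $\sum_{i,j}c_{ij}\partial_jb_{a,i}\equiv0$ for some $c\in\mathbb R^G$ with a nonzero row $c_i$.

Hold the other perturbations fixed. The directional derivative $\partial_{c_i}$ is injective on $\mathcal Q_{\mathrm{Pa}(i)}$, whose members vanish at infinity. Pairing the relation in $L^2(\mathbb R^{\mathrm{Pa}(i)})$ with $\partial_{c_i}\mathcal Q_{\mathrm{Pa}(i)}$, with the other coordinates set to zero, expresses the perturbation of $b_{a,i}$ as a smooth function of $c$. Since $|G|\le d^2<\dim\mathcal Q_{\mathrm{Pa}(i)}$, such perturbations form a null set.

**Step 2: sparsity fixes the axes.** By Theorem 1, the Jacobians of $\hat M$ span $Q^\top\mathbb R^GQ$. This space lies in $\mathbb R^{\hat G}$, where $\hat G$ is the edge set of $\hat M$. Since $|\hat G|\le|G|$, the two spaces are equal.

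It follows that $\mathbb R^G$ is stable under left and right multiplication by $X=Q\Lambda Q^\top$, for every diagonal matrix $\Lambda$. If $X_{ij}\ne0$, then left stability shows that every parent of $j$ is a parent of $i$. Right stability shows that every child of $i$ is a child of $j$. As $X$ is symmetric, either $i=j$ or the two variables are twins.

There are no twins, so every such $X$ is diagonal. Taking $\Lambda$ to have a single nonzero entry shows that each column of $Q$ has a single nonzero entry. Thus the orthogonal matrix $Q$ is a signed permutation. ∎
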